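# Generalized Canonical Correlation Analysis Without Genericity: The Exact Limits of Subspace Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noiseless generalized canonical correlation analysis (GCCA) intersects the ranges of $N$ views of $I$ entities. With $R$ common components and $L$ generic individual components per view, the known requirement is $I\ge R+NL/(N-1)$. This paper determines what replaces it when the individual factors are independent across views but may be discrete, sparse or intermittent. If every affine hyperplane misses a fraction $\eta$ of their distribution, the threshold is $I=R+NL/(N\eta-\eta^N)$, and the minimax error probability has an explicit Gaussian limit around it. With no assumption on the distributions and $RL=o(I)$, the minimax error probability tends to $1-e^{-\mu}$ when $L^N/I^{N-1}\to\mu$. The lower bounds hold for every estimator, and subspace intersection attains them. An example shows that merely uncorrelated individual factors can make $N$ views essentially no better than two.

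**Index Terms.** Generalized canonical correlation analysis, subspace intersection, identifiability, minimax lower bounds, random matrices.

## 1 Introduction

Canonical correlation analysis [1] and its multi-view generalization [2] extract what several feature representations of the same entities share. Sørensen, Kanatsoulis and Sidiropoulos [3] showed that, without noise, GCCA intersects the ranges of the views. Extending a two-view result [4], they proved that the common subspace is recovered when a certain block matrix has full column rank. For views of equal size, counting the rows and columns of that matrix gives

$$I\ \ge\ R+\frac{NL}{N-1}. \tag{1}$$

They gave evidence that (1) suffices for generic factors, and concluded that additional views relax the bound on $L$ by at most a factor of two. The same count is used for cell-edge user detection [5] and in a recent tutorial [6]. Later minimax analyses [7], [8] concern additive noise. There the separation between the individual subspaces is given, whereas here the question is whether they are separated at all.

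The data in applications are often not generic: word counts are sparse, transmitted symbols are discrete, and interference switches on and off. This raises three questions. First, how many entities are needed for such data? Second, can another estimator succeed with fewer entities than subspace intersection? Finally, what becomes of the factor of two?

In this work we answer these questions for individual factors that are independent across entities and views. Suppose that each of their rows avoids any given affine hyperplane with probability at least $\eta$.

- For $\eta\gg (I-R)^{-1/N}$, the denominator $N-1$ in (1) must be replaced by $N\eta-\eta^N$. For fixed $\eta\in(0,1)$ we also find the limiting minimax error probability throughout the critical window (Theorem 4.2).
- For $\eta=0$ and bounded $R$, the fraction $(N-1)/N$ moves into the exponent. The critical value of $L$ has order $I^{(N-1)/N}$, and we again find the limiting minimax error probability (Theorem 5.2).

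In both regimes the hardest distribution is a Gaussian vector that is switched on at random, and subspace intersection is asymptotically minimax.

The main work is to show that no other distribution is harder. For this we borrow two ideas. The first is to condition on a random number of auxiliary samples, as in the pinning lemmas of [9], [10]. The second is to average characteristic polynomials over permutations [11] by means of exterior powers [12].

**Notation:** Bold letters denote vectors and matrices. The all-ones vector is $\mathbf 1$, the coordinate vectors are $\mathbf e_i$, and $a_+=\max(a,0)$. We write $\mathbb R^A$ for the vectors supported on $A$, $\operatorname{aff}$ for the affine hull, $\mathrm{Bin}$ for a binomial variable, and $\Phi$ for the standard normal distribution function. In all limits $N\ge2$ is fixed and $I\to\infty$. The other parameters may depend on $I$.

## 2 GCCA data model

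We use the factorization of [3], over the real numbers:

$$\mathbf X^{(n)}=[\mathbf M,\mathbf C^{(n)}]\,\mathbf S^{(n)T},\qquad n=1,\dots,N. \tag{2}$$

The matrices $\mathbf M\in\mathbb R^{I\times R}$ and $\mathbf S^{(n)}\in\mathbb R^{K_n\times(R+L)}$ are deterministic, unknown and of full column rank. We assume $R\ge2$ and $1\le L\le J$, where

$$J:=I-R.$$

We also assume $\mathbf 1\in\operatorname{range}(\mathbf M)$. This plays the role of the usual centering, since a constant signal cannot be individual to a view.

The individual factors $\mathbf C^{(n)}\in\mathbb R^{I\times L}$ are random and need not have full rank. Call a random vector $\mathbf c$ **$\eta$-spread** if

$$\mathbb P[\mathbf c^T\mathbf b\ne a]\ge\eta\qquad\text{for all }\mathbf b\ne\mathbf 0,\ a\in\mathbb R .$$

A vector with a density is $1$-spread, and every vector is $0$-spread. The class $\mathcal P_\eta$ consists of all models (2) in which the $NI$ rows of the individual factors are independent and, for each $n$, the rows of $\mathbf C^{(n)}$ have a common $\eta$-spread distribution.

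An estimator $\widehat M$ is a measurable map from the views to subspaces of $\mathbb R^I$. The estimator of [3] is

$$Y=\bigcap_{n=1}^N\operatorname{range}(\mathbf X^{(n)})=\bigcap_{n=1}^N\operatorname{range}([\mathbf M,\mathbf C^{(n)}]).$$

We compare the minimax error probability with the worst-case error probability of $Y$:

$$P_e^\star=\inf_{\widehat M}\sup_{\mathcal P_\eta}\mathbb P[\widehat M\ne\operatorname{range}(\mathbf M)],\qquad P_e^\cap=\sup_{\mathcal P_\eta}\mathbb P[Y\ne\operatorname{range}(\mathbf M)].$$

By definition, $P_e^\star\le P_e^\cap$.

## 3 A lower bound for arbitrary estimators

One might hope to recognize spurious directions in $Y$, for instance by their sparsity. The next lemma rules this out. A failure of intersection with $R-1$ common components is a failure of every method with $R$.

**Lemma 3.1.** *Fix any joint distribution of the $\mathbf C^{(n)}$. Let $\mathbf M_0\in\mathbb R^{I\times(R-1)}$ have full column rank, with $\mathbf 1$ in its range, and let $\mathcal B$ be the event*

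$$\bigcap_n\operatorname{range}([\mathbf M_0,\mathbf C^{(n)}])\ne\operatorname{range}(\mathbf M_0).$$

*For every estimator, the supremum of the error probability over $\mathbf M$ and the $\mathbf S^{(n)}$ is at least $\mathbb P[\mathcal B]$. This holds even if the estimator is given the $\mathbf C^{(n)}$.*

*Proof.* Take $\mathbf M=[\mathbf M_0,\mathbf g]$. Let $\mathbf g$ and the $\mathbf S^{(n)}$ have independent standard Gaussian entries, independent of the $\mathbf C^{(n)}$. These parameters are almost surely admissible, so it suffices to bound the average error.

Condition on individual factors for which $\mathcal B$ holds. Choose a unit vector $\mathbf w$ in the intersection that is orthogonal to $\operatorname{range}(\mathbf M_0)$. Write $\mathbf g=\mathbf h+t\mathbf w$, where $\mathbf h\perp\mathbf w$ and $t$ is an independent standard Gaussian. Since $I>R$, almost surely $\mathbf h\notin\operatorname{range}([\mathbf M_0,\mathbf w])$. Condition on such an $\mathbf h$.

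The targets $M_t=\operatorname{range}([\mathbf M_0,\mathbf h+t\mathbf w])$ are pairwise distinct. However, $V_n=M_t+\operatorname{range}(\mathbf C^{(n)})$ does not depend on $t$. Given $t$, the columns of the views are independent, and those of $\mathbf X^{(n)}$ are nondegenerate Gaussian vectors in $V_n$. The conditional distributions $\mathbb P_t$ of the data therefore all have the same null sets.

The events $\{\widehat M=M_t\}$ are disjoint, so all but countably many are null. Hence $\mathbb P_t[\widehat M=M_t]=0$ for almost every $t$. ∎

We apply the lemma to the **on–off distribution** with parameter $p$. Each row is a standard Gaussian vector ("active") with probability $p$, and is zero otherwise. This distribution is $\eta$-spread whenever $p\ge\eta$.

Take $\mathbf M_0=[\mathbf 1,\mathbf e_1,\dots,\mathbf e_{R-2}]$. Let $A_n$ be the set of active rows of $\mathbf C^{(n)}$ among the last $J+2$, and put $A=\bigcap_nA_n$. Setting the first $R-2$ rows of $\mathbf C^{(n)}$ to zero leaves $\operatorname{range}([\mathbf M_0,\mathbf C^{(n)}])$ unchanged. The range of the modified $\mathbf C^{(n)}$ almost surely has codimension $(|A_n|-L)_+$ in $\mathbb R^{A_n}$.

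If these codimensions sum to less than $\min(|A|,J+1)$, the modified ranges share a nonzero vector supported on at most $J+1$ of the last $J+2$ coordinates. This vector lies outside $\operatorname{range}(\mathbf M_0)$, whose elements are constant on those coordinates. Thus, for every $p\in[\eta,1]$,

$$P_e^\star\ \ge\ \mathbb P\Big[\sum_{n=1}^N(|A_n|-L)_+<\min(|A|,J+1)\Big]. \tag{3}$$

## 4 Identifiability threshold for spread individual factors

Throughout this section $\eta>0$. In the on–off model, an entity that is active in $k$ views supplies at most $\min(k,N-1)$ equations for a common vector. This suggests defining $G=\min(\mathrm{Bin}(N,\eta),N-1)$. Its mean and variance are

$$\rho=N\eta-\eta^N,\qquad \sigma^2=N(1-\eta)(\eta-2\eta^N)+\eta^N(1-\eta^N).$$

Note that $\eta\le\rho\le N\eta$. Let $U_t$ be a sum of $t$ independent copies of $G$. We will show that every model in $\mathcal P_\eta$ accumulates equations essentially at least as fast as $U_t$.

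### 4.1 Exposing the entities one at a time

Reorder the entities so that the top $R\times R$ block of $\mathbf M$ is invertible. Use subscripts $a$ and $b$ for the first $R$ and the last $J$ rows. The map $\mathbf z\mapsto\mathbf z_b-\mathbf M_b\mathbf M_a^{-1}\mathbf z_a$ has kernel $\operatorname{range}(\mathbf M)$. It sends $\operatorname{range}(\mathbf X^{(n)})$ onto the range of

$$\widetilde{\mathbf C}^{(n)}=\mathbf C^{(n)}_b-\mathbf M_b\mathbf M_a^{-1}\mathbf C^{(n)}_a .$$

Condition on all the $\mathbf C_a^{(n)}$. The rows $\mathbf y_t^{(n)T}$ of the $\widetilde{\mathbf C}^{(n)}$ are then fixed translates of the original rows. They are therefore independent and $\eta$-spread. For $0\le t\le J$ define

$$T_t=\big\{(\mathbf q_1,\dots,\mathbf q_N)\in\mathbb R^{NL}:\ \mathbf y_s^{(1)T}\mathbf q_1=\dots=\mathbf y_s^{(N)T}\mathbf q_N\ \text{ for all }s\le t\big\}.$$

With $\pi_n$ the projection onto $\mathbf q_n$, put

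$$d_t=\dim T_t,\qquad D_t=\min_n\dim\pi_n(T_t).$$

Both sequences are nonincreasing, and $d_0=NL$. If $d_J=0$, the ranges of the $\widetilde{\mathbf C}^{(n)}$ intersect trivially, so $Y=\operatorname{range}(\mathbf M)$.

At step $t$, regard the functional $x_n:\mathbf q\mapsto\mathbf y_t^{(n)T}\mathbf q_n$ as a point of the dual space of $T_{t-1}$. Given the past, these $N$ points are independent, and

$$d_{t-1}-d_t=\dim\operatorname{aff}(x_1,\dots,x_N). \tag{4}$$

The linear map $\mathbf y_t^{(n)}\mapsto x_n$ has rank at least $D_{t-1}$. Thus the preimage of an affine subspace $F$ of smaller dimension lies in an affine hyperplane, and

$$\mathbb P[x_n\notin F\mid\text{past}]\ge\eta\qquad\text{whenever }\dim F<D_{t-1}. \tag{5}$$

The following lemma compares such points with the on–off model. It is proved in Appendix A.

**Lemma 4.1.** *Let $x_1,\dots,x_N$ be independent random points of a finite-dimensional real vector space, and let $D\ge1$ be an integer. Suppose $\mathbb P[x_n\notin F]\ge\eta$ for every $n$ and every affine subspace $F$ of dimension less than $D$. Then the points can be coupled with a copy of $G$ so that*

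$$\mathbb E\big(G-\dim\operatorname{aff}(x_1,\dots,x_N)\big)_+\le 2N^2/D .$$

Apply the lemma at each step, with fresh auxiliary randomness, to obtain $G_t$. If $D_{t-1}=0$, draw $G_t$ independently. The conditional distribution of $G_t$ given the past is always that of $G$. The $G_t$ are therefore independent, and we may take $U_t=G_1+\dots+G_t$.

Put $\Delta_t=(G_t-d_{t-1}+d_t)_+$. Then

$$d_t\le NL-U_t+\sum_{s\le t}\Delta_s,\qquad \mathbb E[\Delta_t\mid\text{past}]\le\frac{2N^2}{D_{t-1}}\quad\text{if }D_{t-1}\ge1. \tag{6}$$

### 4.2 Finite-size bounds

Write $J=t_0+m$ with positive integers $t_0,m$. We bound $\mathbb P[d_J>0]$ in three steps.

**Step 1: each view reaches full rank.** Let $\mathcal G$ be the event that the first $t_0$ rows of every $\widetilde{\mathbf C}^{(n)}$ have rank $L$. Until rank $L$ is reached, each new row raises the rank with conditional probability at least $\eta$. Hence

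$$\mathbb P[\mathcal G^c]\le N\,\mathbb P[\mathrm{Bin}(t_0,\eta)<L].$$

On $\mathcal G$ and for $t\ge t_0$, an element of $T_t$ with one zero block is zero. Thus $D_t=d_t$ for $t\ge t_0$.

By (5) with $F=\{x_2\}$, on $\mathcal G$ each later step reduces a positive $d_{t-1}$ with conditional probability at least $\eta$. The Chernoff bound gives

$$\mathbb P[\mathcal G,\ d_{t_0}\le\eta m/2,\ d_J>0]\le\mathbb P[\mathrm{Bin}(m,\eta)<\eta m/2]\le e^{-\eta m/8}.$$

It remains to treat the event $\mathcal H=\mathcal G\cap\{d_{t_0}>\eta m/2,\ d_J>0\}$.

**Step 2: losses up to $t_0$.** Let $\Delta'$ be the sum of the $\Delta_t$ over those $t\le t_0$ with $D_{t-1}>\eta m/2$. By (6),

$$\mathbb E\Delta'\le\frac{4N^2J}{\eta m}.$$

On $\mathcal H$, this sum includes every $t\le t_0$, because $D_{t-1}\ge D_{t_0}=d_{t_0}$. Therefore $U_{t_0}<NL+\Delta'$ on $\mathcal H$.

**Step 3: losses after $t_0$.** On $\mathcal G$, let $\Delta''$ be the sum of the $\Delta_t$ over those $t>t_0$ with $d_{t-1}\ge1$. Off $\mathcal G$, put $\Delta''=0$. By Step 1, the expected number of these steps spent at any given value of $d_{t-1}$ is at most $1/\eta$. Hence

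$$\mathbb E\Delta''\le\frac{2N^2}{\eta}\sum_{d=1}^{NL}\frac1d\le\frac{2N^2(1+\ln(NL))}{\eta}.$$

On $\mathcal H$, (6) gives $U_J<NL+\Delta'+\Delta''$.

Now let $u>0$ and set

$$\delta=N\,\mathbb P[\mathrm{Bin}(t_0,\eta)<L]+e^{-\eta m/8}+\frac{4N^2J}{\eta mu}.$$

The estimates above are uniform over $\mathcal P_\eta$ and over the conditioning. Markov's inequality yields

$$P_e^\cap\le\mathbb P[U_{t_0}<NL+u]+\delta, \tag{7}$$

$$P_e^\cap\le\mathbb P[U_J<NL+2u]+\delta+\frac{2N^2(1+\ln(NL))}{\eta u}. \tag{8}$$

### 4.3 Matching the bounds

Assume $\eta^NJ\to\infty$, so that also $\eta^2J\to\infty$. Let $\epsilon>0$ be a small constant.

*Below the threshold.* Suppose $NL\le(1-3\epsilon)\rho J$. Use (7) with $m=\lfloor\epsilon J\rfloor$ and $u=\epsilon\rho J$. The mean of $U_{t_0}$ exceeds $NL+u$ by at least $\epsilon\rho J$, and its variance is at most $N\rho J$. The first term of (7) therefore tends to zero by Chebyshev's inequality.

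The binomial term of $\delta$ tends to zero because $L\le(1-3\epsilon)\eta J$. The exponential term also tends to zero, and the last term is $O(1/(\eta^2J))$. Thus $P_e^\cap\to0$.

*Above the threshold.* Suppose $NL\ge(1+\epsilon)\rho J$, and use (3) with $p=\eta$. In probability, $|A_n|/(\eta J)\to1$ and $|A|/(\eta^NJ)\to1$. Since $\rho\ge\eta$, with probability tending to one every $n$ satisfies

$$N(|A_n|-L)\le\eta^NJ-\epsilon\eta J/2\le(1-\epsilon/2)\,\eta^NJ .$$

The event in (3) therefore has probability tending to one, and $P_e^\star\to1$.

*In the critical window.* Fix $\eta\in(0,1)$, and suppose $(NL-\rho J)/(\sigma\sqrt J)\to x\in\mathbb R$. Then $L/J\to\eta-\eta^N/N$. Use (8) with

$$m=\lfloor\eta^{N-1}J/(2N)\rfloor,\qquad u=J^{1/4}.$$

We have $\eta t_0/J\to\eta-\eta^N/(2N)$, which exceeds the limit of $L/J$. So every term of (8) except the first tends to zero. The central limit theorem gives $\limsup P_e^\cap\le\Phi(x)$.

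For the converse, take $p=\eta$ in (3). With probability tending to one, $|A|\le J+1$ and every $|A_n|\ge L$. The event in (3) then reads $\sum_n|A_n|-|A|<NL$. The left side has exactly the distribution of $U_{J+2}$. Hence $\liminf P_e^\star\ge\Phi(x)$.

We have proved the following.

**Theorem 4.2.** *Consider the class $\mathcal P_\eta$ with $\eta^N(I-R)\to\infty$, and let $\rho=N\eta-\eta^N$.*

1. *If $\limsup\frac{NL}{\rho(I-R)}<1$, then $P_e^\cap\to0$.*
2. *If $\liminf\frac{NL}{\rho(I-R)}>1$, then $P_e^\star\to1$.*
3. *If $\eta\in(0,1)$ is fixed and $\frac{NL-\rho(I-R)}{\sigma\sqrt{I-R}}\to x\in\mathbb R$, then*

$$\lim P_e^\star=\lim P_e^\cap=\Phi(x).$$

## 5 Identifiability threshold for arbitrary individual factors

The threshold for $L$ in Theorem 4.2 shrinks with $\eta$. Independence alone nevertheless gives a guarantee, because the distribution of each individual subspace is invariant under permutations of the entities. We use the following comparison with random subsets, proved in Appendix B. Here $0^0=1$.

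**Lemma 5.1.** *Let $W,Z\subseteq\mathbf 1^\perp\subset\mathbb R^I$ have dimensions $w,\ell$, and let $\boldsymbol\Pi$ be a uniformly random permutation matrix. Let $H$ be the size of the intersection of a fixed $\ell$-subset and a uniformly random $w$-subset of a set of size $I-1$. If $x\in[0,1]$ and $\ell/(I-w)\le\lambda\le1$, then*

$$\mathbb E(1-x)^{\dim(W\cap\boldsymbol\Pi Z)}\ \ge\ \mathbb E(1-x)^H\ \ge\ (1-\lambda x)^w .$$

**Upper bound.** Assume $I\ge R+2L$ and put $\lambda=L/(I-R-L)$. Let $\overline M$ and $Z_n$ be the orthogonal projections of $\operatorname{range}(\mathbf M)$ and $\operatorname{range}(\mathbf C^{(n)})$ onto $\mathbf 1^\perp$. Define

$$W_n=\bigcap_{j\le n}(\overline M+Z_j),\qquad s_n=\dim W_n-(R-1).$$

Then $0\le s_n\le L$, and $Y=\operatorname{range}(\mathbf M)$ exactly when $s_N=0$.

Since $\overline M\subseteq W_{n-1}$, we have $W_n=\overline M+(W_{n-1}\cap Z_n)$. Thus $s_n\le\dim(W_{n-1}\cap Z_n)$. The subspace $Z_n$ is independent of $W_{n-1}$, and an independent random permutation does not change its distribution. Lemma 5.1 gives

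$$\mathbb E\big[(1-x)^{s_n}\mid W_{n-1}\big]\ge(1-\lambda x)^{R-1+s_{n-1}} .$$

Apply this for $n=N,N-1,\dots,2$ with $x=1,\lambda,\dots,\lambda^{N-2}$, and use $s_1\le L$. For every $\eta\ge0$ we obtain

$$1-P_e^\cap\ \ge\ (1-\lambda^{N-1})^L\prod_{k=1}^{N-1}(1-\lambda^k)^{R-1}. \tag{9}$$

Suppose $RL/I\to0$ and $L^N/I^{N-1}\to\mu<\infty$. Then $R\lambda\to0$ and $L\lambda^{N-1}\to\mu$. The right side of (9) therefore tends to $e^{-\mu}$.

**Lower bounds.** Fix $\gamma$ with $\limsup\eta I/L<\gamma<1$.

First suppose $L^N/I^{N-1}\to\mu\in(0,\infty]$. Use (3) with $p=\gamma L/(J+2)$, which eventually lies in $[\eta,1]$. Since $L\to\infty$, all the $|A_n|$ are at most $L$ with probability tending to one. In that case the event in (3) is simply $A\ne\emptyset$. Moreover,

$$\mathbb P[A=\emptyset]=(1-p^N)^{J+2}\le\exp(-\gamma^NL^N/I^{N-1}).$$

Letting $\gamma\uparrow1$ gives $\liminf P_e^\star\ge1-e^{-\mu}$.

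Next suppose $RL/I\to\infty$. Use the on–off distribution with $p=\gamma L/I$, and take

$$\mathbf M_0=[\mathbf 1,\ \mathbf e_1-\mathbf e_2,\ \dots,\ \mathbf e_1-\mathbf e_{R-1}].$$

Both $L$ and $(R-1)p$ tend to infinity. With probability tending to one, each $\mathbf C^{(n)}$ has at most $L$ active rows, including one with index $i_n\le R-1$. Then $\mathbf e_{i_n}\in\operatorname{range}(\mathbf C^{(n)})$, so $\mathbf e_1\in\operatorname{range}([\mathbf M_0,\mathbf C^{(n)}])$ for every $n$.

On the other hand, $\mathbf e_1\notin\operatorname{range}(\mathbf M_0)$, since any vector in that range with last entry zero has zero sum. Lemma 3.1 gives $P_e^\star\to1$.

These bounds establish our second main result.

**Theorem 5.2.** *Let $\eta=0$, or more generally let $\limsup\eta I/L<1$.*

1. *If $RL/I\to0$ and $L^N/I^{N-1}\to\mu\in[0,\infty)$, then*

$$\lim P_e^\star=\lim P_e^\cap=1-e^{-\mu}.$$

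2. *If $RL/I\to\infty$ or $L^N/I^{N-1}\to\infty$, then $P_e^\star\to1$.*

## 6 Further discussion and insights

### 6.1 The benefit of additional views

At $\eta=1$, the threshold of Theorem 4.2 is the count (1). For fixed $\eta>0$, passing from two views to $N$ views multiplies the critical $L$ by

$$\frac{1-\eta^{N-1}/N}{1-\eta/2}\ <\ \frac{2}{2-\eta}.$$

For $\eta=1/2$, the limiting gain is thus $4/3$. As an example, take $N=6$, $R=50$ and $L=1000$, as in the first experiment of [3]. The count (1) asks for $1250$ entities, while the threshold at $\eta=1/2$ is about $2060$.

For $\eta=0$ and bounded $R$, the gain is much larger. Two views tolerate $L$ of order $I^{1/2}$, and $N$ views tolerate order $I^{(N-1)/N}$. For $N\ge3$ the ratio is unbounded. In this worst-case setting, the gain can therefore lie on either side of the generic factor of two.

For bounded $R$, the two theorems and (9) together cover every $\eta\in[0,1]$. The critical order of $L$ is

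$$\max\{\eta I,\ I^{(N-1)/N}\}.$$

### 6.2 Finite alphabets

In the on–off model, all individual components of a view fall silent together. Discreteness by itself costs almost nothing, as anticipated in [5, Remark 1].

Suppose that all entries of the $\mathbf C^{(n)}$ are independent, and that none takes any value with probability above a fixed $\theta\in(0,1)$. A vector of such entries lies in a given affine subspace of codimension $k$ with probability at most $\theta^k$. Indeed, on that subspace some $k$ coordinates are determined by the others; this is Odlyzko's argument [13]. The bound applies to the rows and columns of $\widetilde{\mathbf C}^{(n)}$ under the conditioning of Section 4.1. In particular, the rows are $\eta$-spread with $\eta=1-\theta$.

In (4), each $x_n$ now lies in the affine hull of its predecessors with probability at most $\theta^{D_{t-1}-N}$. We may therefore use $G_t=N-1$ in (6), with

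$$\mathbb E[\Delta_t\mid\text{past}]\le N\theta^{D_{t-1}-N}.$$

Assume $(N-1)J-NL\to\infty$ and take $m=\lfloor J/(2N)\rfloor$, so that eventually $t_0-L\ge J/(2N)$. Exposing columns gives $\mathbb P[\mathcal G^c]\le NL\theta^{t_0-L}\to0$. Also $e^{-\eta m/8}\to0$. Steps 2 and 3 now give

$$\mathbb E\Delta'\le NJ\theta^{\eta m/2-N}\to0,\qquad \mathbb E\Delta''\le\frac N\eta\sum_{d\ge1}\theta^{d-N}=O(1).$$

On $\mathcal H$ we have $\Delta'+\Delta''>(N-1)J-NL$. Markov's inequality proves the following.

**Proposition 6.1.** *For such entries, $\mathbb P[Y=\operatorname{range}(\mathbf M)]\to1$ whenever $I-R-NL/(N-1)\to\infty$, however slowly.*

### 6.3 Uncorrelated individual factors

CCA is a second-order method, so one may ask whether uncorrelated individual factors suffice for a multi-view gain. The following example shows that they do not.

Let $f$ be the Legendre polynomial of degree $N$, with distinct roots $a_1,\dots,a_N$. Let $z$ be uniform on $[-1,1]$. Put

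$$f_n(z)=\gamma_n\,\frac{f(z)}{z-a_n},$$

with $\gamma_n$ chosen so that $\mathbb Ef_n(z)^2=1$. For $n\ne n'$, the product $f_nf_{n'}$ is $f$ times a polynomial of degree $N-2$, so it has mean zero.

For each entity, independently draw $z$ and a standard Gaussian $\mathbf b\in\mathbb R^L$. Give the entity the row $\mathbf c^{(n)}=f_n(z)\mathbf b$ in view $n$. Each $\mathbf c^{(n)}$ has a density. Their concatenation has mean zero and identity covariance.

Restrict attention to the last $J+2$ entities. There the individual factors equal $f_n(\boldsymbol\Lambda)\mathbf B$, where $\boldsymbol\Lambda=\operatorname{diag}(z_i)$ and $\mathbf B$ is Gaussian. Almost surely $\mathbf B$ has rank $L$, and both $\boldsymbol\Lambda$ and $f(\boldsymbol\Lambda)$ are invertible. The space

$$V=\operatorname{range}(\mathbf B)\cap\boldsymbol\Lambda^{-1}\operatorname{range}(\mathbf B)$$

has dimension at least $2L-J-2$. For $\mathbf v\in V$ and every $n$,

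$$f(\boldsymbol\Lambda)\mathbf v=\gamma_n^{-1}f_n(\boldsymbol\Lambda)(\boldsymbol\Lambda\mathbf v-a_n\mathbf v)\in\operatorname{range}(f_n(\boldsymbol\Lambda)\mathbf B).$$

If $J\le2L-4$, one of these shared vectors is nonconstant. Lemma 3.1 then applies with $\mathbf M_0=[\mathbf 1,\mathbf e_1,\dots,\mathbf e_{R-2}]$ and $\mathbb P[\mathcal B]=1$.

Conversely, $f_1$ and $f_2$ are linearly independent polynomials. Hence $f_1(z)\mathbf q_1+f_2(z)\mathbf q_2\ne\mathbf 0$ almost surely for every nonzero $(\mathbf q_1,\mathbf q_2)$. It follows that $(\mathbf c^{(1)},\mathbf c^{(2)})$ is $1$-spread in $\mathbb R^{2L}$. If $J\ge2L$, the matrix $[\widetilde{\mathbf C}^{(1)},\widetilde{\mathbf C}^{(2)}]$ therefore almost surely has full column rank. This proves the following.

**Proposition 6.2.** *For every $N$ there are white, mutually uncorrelated individual factors, each with a density, for which both statements below hold.*

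1. *If $I\ge R+2L$, two views almost surely identify $\operatorname{range}(\mathbf M)$.*
2. *If $I\le R+2L-4$, every estimator using all $N$ views has worst-case error probability one.*

## 7 Conclusion

We determined how many entities GCCA needs when genericity is replaced by independence. The threshold is $R+NL/(N\eta-\eta^N)$ for $\eta$-spread individual factors. For arbitrary distributions and bounded $R$, it has order $L^{N/(N-1)}$. In both critical windows, subspace intersection attains the limiting minimax error probability. These results concern exact recovery from noiseless views with equal individual dimensions. Noise and unequal dimensions are not treated here.

## Appendix A: Proof of Lemma 4.1

If $D<N$, the claim follows from $G\le N-1$. Otherwise put $k=\lfloor D/N\rfloor\ge D/(2N)$.

Let $v_n=(1,x_n)$. The dimension of $\operatorname{aff}(x_1,\dots,x_N)$ is one less than the rank of $v_1,\dots,v_N$. For a fixed linear subspace $F$, write $p_n(F)=\mathbb P[v_n\notin F]$.

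Draw $k$ further independent copies of the tuple $(v_1,\dots,v_N)$. Let $F_j$ be the span of the first $j$ copies, with $F_0=\{0\}$. For $j\le k$, the set $\{x:(1,x)\in F_j\}$ is empty or is an affine subspace of dimension at most $jN-1<D$. Hence $p_n(F_j)\ge\eta$.

Choose $j$ uniformly from $\{0,\dots,k-1\}$, independently of everything else, and put $F=F_j$. Define the indicators

$$\xi_n=1\{v_n\notin F\},\qquad \xi_n'=1\{v_n\notin F+\operatorname{span}(v_1,\dots,v_{n-1})\}.$$

Then $\xi'_n\le\xi_n$. For fixed $j$, the space $F_j+\operatorname{span}(v_1,\dots,v_{n-1})$ is independent of $v_n$. It has the same distribution as the subspace of $F_{j+1}$ obtained by adding to $F_j$ only the first $n-1$ vectors of copy $j+1$. Since $p_n$ is nonincreasing in the subspace, the average over $j$ telescopes:

$$\mathbb E(\xi_n-\xi_n')\le\frac1k\sum_{j=0}^{k-1}\big(\mathbb Ep_n(F_j)-\mathbb Ep_n(F_{j+1})\big)\le\frac1k. \tag{10}$$

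The rank of $v_1,\dots,v_N$ modulo $F$ is $\sum_n\xi_n'$. If some $\xi_n=0$, their span also contains the nonzero vector $v_n\in F$, so their rank is at least $1+\sum_n\xi_n'$. Whether or not this happens,

$$\dim\operatorname{aff}(x_1,\dots,x_N)\ge\min\Big(\sum_n\xi_n,\ N-1\Big)-\sum_n(\xi_n-\xi_n'). \tag{11}$$

Given $F$, the $\xi_n$ are independent Bernoulli variables with means $p_n(F)\ge\eta$. Multiply them by independent Bernoulli variables with means $\eta/p_n(F)$. This produces independent Bernoulli variables $\beta_n\le\xi_n$ with mean $\eta$. Take $G=\min(\sum_n\beta_n,N-1)$. By (10) and (11), the expectation in the lemma is at most $N/k\le2N^2/D$. ∎

## Appendix B: Proof of Lemma 5.1

We use the classical fact that, for $0\le k\le I-1$, the exterior power $\bigwedge^k(\mathbf 1^\perp)$ is an irreducible representation of the symmetric group on $I$ letters [14, Proposition 3.12].

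All operators below act on $\mathbf 1^\perp$. Let $\mathbf P$ and $\mathbf Q$ be the orthogonal projections onto $W$ and $\boldsymbol\Pi Z$. The eigenvalues of $\mathbf{PQP}$ lie in $[0,1]$, and its eigenspace for the eigenvalue $1$ is $W\cap\boldsymbol\Pi Z$. Therefore

$$(1-x)^{\dim(W\cap\boldsymbol\Pi Z)}\ge\det(\mathrm{Id}-x\mathbf{PQP})=\sum_k(-x)^k\operatorname{Tr}\Big(\textstyle\bigwedge^k\mathbf P\,\bigwedge^k\mathbf Q\Big).$$

The symmetric operator $\mathbb E\bigwedge^k\mathbf Q$ commutes with all permutations. Its eigenspaces are invariant, so it is a scalar by irreducibility. Its trace is $\binom\ell k$, so the scalar is $\binom\ell k/\binom{I-1}k$. Since $\bigwedge^k\mathbf P$ has trace $\binom wk$,

$$\mathbb E\det(\mathrm{Id}-x\mathbf{PQP})=\sum_k(-x)^k\frac{\binom wk\binom\ell k}{\binom{I-1}k}=\sum_k(-x)^k\,\mathbb E\binom Hk=\mathbb E(1-x)^H .$$

This proves the first inequality.

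For the second, draw the random $w$-subset one element at a time. At least $I-w$ elements remain before each draw, so the conditional probability of hitting the fixed subset is at most $\ell/(I-w)\le\lambda$. Thus $H$ is stochastically dominated by $\mathrm{Bin}(w,\lambda)$, and $\mathbb E(1-x)^H\ge(1-\lambda x)^w$. ∎
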